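# On Predicting Embedded Symmetric Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

An embedded symmetric concept counts the 1's in a hidden subset of the variables and looks the count up in a table. Blum, Chalasani, and Jackson asked in 1993 whether such concepts can be predicted from random examples, and left the question open even for the uniform distribution. We show that they cannot, under the standard assumption that learning with errors (LWE) with polynomial modulus is hard for polynomial-size circuits. The hard concept is explicit: square the count modulo a prime $q$ and report whether the result exceeds $q/2$. Its labels on any polynomial number of noise-free uniform examples are indistinguishable from independent tosses of an almost fair coin. The same holds over every product distribution of total variance $n^{\Omega(1)}$.

The proof rests on an unconditional theorem. A small random error of any known distribution can be turned, by a random affine map that does not see the error, into an exactly uniform residue having a prescribed label.

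We also show that hard tables are common. Under the same assumption, every table of period $q$ with few flips is close to a pseudorandom one. Under a stronger, small-error form of LWE, a random table of prime period is pseudorandom.

## 1 Introduction

A concept is *embedded symmetric* if it depends only on how many of its relevant variables are set to 1. Conjunctions, majorities and parities are examples. Such a concept is a single gate, and all that stands between a learner and the target is finding out which variables are wired to it.

Blum, Chalasani, and Jackson [BCJ93] introduced the class $C_{sym}$ of these concepts. They determined which of its subclasses are learnable in a representation-dependent sense, and they showed that membership queries make the whole class easy. They also predicted the concepts of constant prime period. For many subclasses they proved that over the uniform distribution the concepts are either strongly learnable or indistinguishable from random. Their main open question was whether $C_{sym}$ is predictable, in particular over the uniform distribution.

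We answer this question in the negative, under the polynomial hardness of LWE (Theorem 12 and Corollary 13). That assumption follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors [Reg09]. The hard concepts are

$$c(x)=1\quad\Longleftrightarrow\quad \Big(\sum_{i\in R}x_i\Big)^2 \bmod q\ >\ q/2,$$

where the prime $q$ is public and only the set $R$ is hidden. No efficient algorithm predicts these concepts noticeably better than a constant hypothesis does.

For specially chosen distributions, hardness can be read off from earlier work. Decryption in Regev's cryptosystem is a function of one sum with polynomial weights, so the method of Klivans and Sherstov [KS09] applies after variables are replicated. One can also combine the reduction from juntas in [BCJ93] with Vardi's lower bound [Var26]. These arguments use instances that stay far from every count at which the label changes. Uniform instances do not.

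Over the uniform distribution, the algorithms for symmetric juntas [MOS04, ST14] take time exponential in the number of relevant variables. The natural hard candidate is learning with rounding (LWR) [BPR12]. The reductions from LWE in [BPR12, AKPW13, BGMRR16], however, need a modulus that grows with the number of examples. This is of no use here, since the period is at most $n$ and the learner may draw $n^c$ examples for any $c$. Chen, Gollakota, Klivans, and Meka [CGKM22] therefore assume the hardness of LWR with polynomial modulus directly. Boneh et al. [BIPSW18] propose a concept of period 6 whose pseudorandomness is a conjecture.

From LWE with polynomial modulus, Ding, Jain, and Komargodski [DJK26] obtain pseudorandom functions in $NC^1$. The work closest to ours is that of Qian [Qia26], who obtains a weak pseudorandom function in $TC^0$, and with it hardness for networks with two hidden layers. That function rounds a block of at least $q$ inner products modulo $q$ and sums the results. We follow Qian's plan of applying random affine maps to LWE samples so that the error becomes uniform on a set of constant label. The passage from such errors to noise-free labels appears in [BGMRR16].

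Our contribution is to carry out this plan with a *single* inner product, which is all that a symmetric gate can compute. We prove by linear programming duality that a set of residues can be reached exactly if many more arithmetic progressions are centered at each of its points than are needed to partition it (Theorem 6). An interval fails this test at its endpoints. The set of residues whose *squares* lie in an interval passes, because a parabola can touch the end of an interval and turn back.

Finally, the same criterion shows that hardness is widespread. A table with few flips, such as the LWR rounding function, becomes pseudorandom after a vanishing fraction of its entries is changed (Corollary 14). Under a stronger assumption, a random perturbation of an arbitrary table is pseudorandom (Theorem 16).

## 2 Definitions and Notation

Instances are elements of $\{0,1\}^n$. An embedded symmetric concept has the form $c(x)=f(\sum_{i\in R}x_i)$, where $R$ is the *relevant set* and $f$ is the *basis function*. A *basis family* $F$ specifies one basis function $f_r$ for each size $r=|R|$, and $C_F$ is the resulting class.

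Throughout, $q$ is an odd prime. For $t\in\mathbb Z_q$, we write $t \bmod q$ for its representative in $\{0,\dots,q-1\}$ and $|t|$ for its distance to the nearest multiple of $q$. A *table* is a function $g:\mathbb Z_q\to\{0,1\}$. Its *classes* are $g^{-1}(0)$ and $g^{-1}(1)$, its *density* is $\mu=|g^{-1}(1)|/q$, and a *flip* is a residue $t$ with $g(t)\ne g(t+1)$. The class $C_g\subseteq C_{sym}$ consists of the concepts $c_R(x)=g(\sum_{i\in R}x_i)$.

The *square table* has $g(t)=1$ exactly when $t^2\bmod q>q/2$. If $q\equiv1\pmod 4$, multiplication by a square root of $-1$ exchanges the nonzero elements of its two classes. Its density is then $\frac12-\frac1{2q}$.

For a product distribution with $\Pr[x_i=1]=p_i$, the *variance* of a set $B$ of variables is $\sum_{i\in B}p_i(1-p_i)$. Two sequences of distributions are *indistinguishable* if every family of polynomial-size circuits has negligible advantage in telling them apart. Tables and distributions may depend on $n$.

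**Definition 1** *$C_g$ is* pseudorandom over $D$ *if there is a distribution on relevant sets $R$ for which the following holds. Any polynomial number of examples $\langle x,c_R(x)\rangle$, with one random $R$ and independent instances $x\sim D$, are indistinguishable from as many pairs $\langle x,\beta\rangle$ whose labels are independently 1 with probability $\mu$.*

As in [BCJ93, Section 6], a *weak predictor* must beat the better constant hypothesis by $1/\mathrm{poly}(n)$. A pseudorandom class has no polynomial-time weak predictor, even one that is given $g$. Testing such a predictor on the last example would be a distinguisher.

An *LWE sample* with secret $s\in\mathbb Z_q^k$ and error distribution $\chi$ is a pair $(a,\ a\cdot s+e)$, where $a\in\mathbb Z_q^k$ is uniform and $e\sim\chi$ is independent of $a$. The discrete Gaussian of width $\sigma$ gives the integer $e$ probability proportional to $\exp(-\pi e^2/\sigma^2)$.

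Let $q(k)$ be the least prime above $k^{240}$ that is congruent to 1 modulo 4. Then $q(k)\le 2k^{240}$ for large $k$. We have not tried to optimize exponents.

**Assumption 2 (LWE)** *Let the modulus be $q(k)$, the secret uniform in $\mathbb Z_q^k$, and the error discrete Gaussian of width $k$. Then any polynomial number of LWE samples are indistinguishable from uniform pairs.*

See [Reg09, Pei16] for the reduction from worst-case lattice problems. We need the following case of Micciancio's theorem on binary secrets.

**Theorem 3 ([Mic18])** *Under Assumption 2, the same conclusion holds for modulus $q(k)$, dimension $m=k^2$, a secret uniform in $\{0,1\}^m$, and discrete Gaussian error of width $2k\sqrt{m+1}$.*

Secrets in $\{\pm1\}^m$ and in $\{0,1\}^m$ are interchangeable for odd $q$, through the bijection $(a,b)\mapsto(2a,\ b+\sum_i a_i)$.

## 3 Reshaping an Unseen Error

Given an LWE sample, we can replace its error $e$ by $y+de$ for any $y$ and any $d\neq 0$, without knowing $e$. In this section we ask which distributions can be produced by choosing $y$ and $d$ at random. No computational assumption is involved.

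A *progression* is a set $\{y,y+d,\dots,y+(h-1)d\}\subseteq\mathbb Z_q$ with $d\ne0$ and $1\le h\le q$. The progression with *center* $y$, *step* $d$ and *radius* $\ell$ is $\{y+jd:|j|\le\ell\}$.

**Definition 4** *Let $T\subseteq\mathbb Z_q$.*

- *$T$ is $(\ell,K)$-rich if for every $y\in T$ there are at least $K$ steps $d\ne0$ for which the progression with center $y$, step $d$ and radius $\ell$ lies in $T$.*
- *$T$ is $\chi$-reachable if there is a distribution on pairs $(y,d)$ with $d\ne0$ such that, for an independent $e\sim\chi$, the residue $y+de$ is exactly uniform on $T$.*

Averaging against $\chi$ can almost erase a function that oscillates quickly. The next lemma says that this cannot happen for all small dilates of $\chi$ at once. It is a quantitative form of Wiener's lemma, and its proof is in the Appendix.

**Lemma 5** *Let $L\ge1$ be an integer and $\chi$ a distribution on $\{-L,\dots,L\}$. For a finitely supported $u:\mathbb Z\to\mathbb R$, put $u_j(t)=\mathbf E_{e\sim\chi}\,u(t+je)$. Then*

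$$\|u\|_1\le 10^4L^4\max_{1\le j\le 6L}\|u_j\|_1 .$$

**Theorem 6** *Let $\chi$ be a distribution on $\{-L,\dots,L\}$, where $1\le L<q/4$. Let $T\subseteq\mathbb Z_q$ be nonempty and $(2L,K)$-rich for some $K>0$. Then $T$ is $\chi$-reachable if either of the following holds.*

*(a) $T$ is a disjoint union of $P$ progressions, and $K\ge 2\cdot10^6L^7P$.*

*(b) Every subset of $\mathbb Z_q$ with more than $K/(3L)$ elements contains a progression of radius $L$.*

**Proof:** Call $(y,d)$ *admissible* if $d\ne0$ and $y+jd\in T$ for all $|j|\le L$. It is enough to write the indicator function of $T$ as a nonnegative combination of the laws of $y+de$ over admissible pairs. The coefficients then sum to $|T|$, and dividing by $|T|$ gives the required distribution.

If there is no such combination, Farkas' lemma gives a function $\phi:T\to\mathbb R$ such that

$$\mathbf E_{e\sim\chi}\,\phi(y+de)\ge0\quad\text{for every admissible }(y,d), \tag{1}$$

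while $\sum_T\phi<0$. Put

$$S=\sum_{y\in T}\max(\phi(y),0),\qquad A=3LS/K .$$

We first show that

$$\phi(y)\ge-A\quad\text{for every }y\in T. \tag{2}$$

Let $e_0$ be a most likely value of $\chi$, so that $\chi(e_0)\ge1/(3L)$. Richness supplies $K'\ge K$ steps $d$ at $y$. For each of them the pair $(y-e_0d,\ d)$ is admissible, so (1) gives

$$\chi(e_0)\phi(y)\ \ge\ -\sum_{e\ne e_0}\chi(e)\,\phi\big(y+(e-e_0)d\big).$$

Sum this over the $K'$ steps. For a fixed $e\ne e_0$ the points $y+(e-e_0)d$ are distinct, so their $\phi$-values add up to at most $S$. Hence $K'\chi(e_0)\phi(y)\ge-S$, which gives (2).

Suppose (b) holds. By (1), the set on which $\phi$ is negative contains no progression of radius $L$. It therefore has at most $K/(3L)$ elements. By (2), $\sum_T\phi\ge S-AK/(3L)=0$, a contradiction.

Now suppose (a) holds. Consider one progression $\{y+td:0\le t<h\}$ of the partition. Define $u(t)=\phi(y+td)$ for $0\le t<h$, and $u(t)=0$ for all other integers. Fix $j$ with $1\le j\le6L$. The value $u_j(t)$ depends only on $u$ in the window $[t-jL,\ t+jL]$, and there are three cases.

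- The window lies inside $[0,h-1]$. Then $j<q$ and $(y+td,\ jd)$ is admissible, so $u_j(t)\ge0$ by (1).
- The window misses $[0,h-1]$. Then $u_j(t)=0$.
- The window contains both $-1$ and $0$, or both $h-1$ and $h$. This happens for at most $4jL\le24L^2$ values of $t$, and $u_j(t)\ge-A$ by (2).

Since $\sum_t u_j(t)=\sum_t u(t)$, we get $\|u_j\|_1\le\sum_t u(t)+48L^2A$. By Lemma 5,

$$\|u\|_1\le10^4L^4\Big(\sum_t u(t)+48L^2A\Big).$$

Adding these inequalities over the $P$ progressions and using $\sum_T\phi<0$ gives

$$S\ \le\ \sum_T|\phi|\ <\ 10^4L^4\cdot48L^2AP\ =\ 1.44\cdot10^6L^7\,\frac PK\,S\ \le\ S,$$

again a contradiction. ■

## 4 Quadratic Tables

We now verify condition (a) for the square table. It costs little more to let the threshold $q/2$ vary slowly with $t$, and Section 5.3 uses this freedom.

Let $W=\lceil\sqrt q\rceil$. Cut $0,\dots,q-1$ into *segments* of $W$ consecutive integers, the last one possibly shorter. There are at most $W$ segments, and each point is less than $\sqrt q$ from the start of its segment.

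**Definition 7** *A table $g$ is* quadratic *if there are a number $\Lambda$ with $2\le\Lambda\le q^{1/80}$ and a function $\tau:\mathbb Z_q\to[q/\Lambda,\ q-q/\Lambda]$ such that*

1. *$g(t)=1$ exactly when $t^2\bmod q\ge\tau(t)$;*
2. *$\tau$ is constant on each segment; and*
3. *$|\tau(t)-\tau(t')|\le\Lambda(|t-t'|+2\sqrt q)$ for all $t,t'$.*

For large $q$ the square table is quadratic, with $\Lambda=2$ and $\tau\equiv q/2$. The reader may keep this case in mind.

### 4.1 A Partition into Few Progressions

**Lemma 8** *Each class of a quadratic table is a disjoint union of at most $30q^{3/4}$ progressions.*

**Proof:** Let $Q=\lceil q^{1/4}\rceil$. Consider a segment starting at $y$, on which $\tau$ has the value $\tau_0$. By Dirichlet's approximation theorem there are integers $d$ and $v$ with $1\le d\le Q$, $v\equiv2yd\pmod q$ and $|v|\le q/Q$. Split the segment into at most $d$ progressions of step $d$.

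Take one of them, $\{y+c+id:0\le i<h\}$, where $0\le c+id<\sqrt q$. The square of its $i$th point is congruent modulo $q$ to the integer

$$F(i)=y^2+2yc+iv+(c+id)^2 .$$

The sequence $F$ is convex, so it consists of at most two monotone stretches. Its total variation is at most $hq/Q+q$.

The label can change from one point to the next only when $F$ passes a point of $q\mathbb Z\cup(\tau_0+q\mathbb Z)$. A monotone stretch of variation $V$ passes at most $2+2V/q$ such points. So there are at most $6+2h/Q$ changes, and the progression splits into at most $7+2h/Q$ progressions of constant label.

Over all segments we started from at most $QW\le4q^{3/4}$ progressions, of total length $q$. We end with at most $28q^{3/4}+2q/Q\le30q^{3/4}$. ■

### 4.2 Many Progressions at Every Point

We use a standard estimate, which is proved in the Appendix. Let $I_1,I_2,J$ be sets of consecutive residues, let $a\in\mathbb Z_q$, and let $B=\{d:\ d\in I_1,\ ad\in I_2\}$. Then

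$$\#\{d\in B:\ d^2\in J\}\ \ge\ \frac{|B|\,|J|}{q}-\sqrt q\,(1+\ln q)^3. \tag{3}$$

**Lemma 9** *If $q$ is large enough and $1\le L\le q^{1/80}$, then each class of a quadratic table is $(2L,K)$-rich with $K=q/(10^7L^7\Lambda^4)$.*

**Proof:** Fix $y$ and let $r_0=y^2\bmod q$. For each $t$, let $I(t)$ be the real interval $[0,\tau(t))$ if $g(y)=0$, and $[\tau(t),q)$ if $g(y)=1$. Thus $g(t)=g(y)$ exactly when $t^2\bmod q\in I(t)$.

Put $H=q/(40L^2\Lambda)$. The interval $I(y)$ contains $r_0$ and has length at least $q/\Lambda$. So one of its ends, which we call the far end, is at distance at least $20L^2H$ from $r_0$. Let $\eta=1$ if this is the upper end, and $\eta=-1$ otherwise.

Put $H_1=H/(4L\Lambda)$. Call $d$ *good* if $|d|\le H_1$ and there are integers $v,w$ with

$$2yd\equiv v,\quad d^2\equiv\eta w \pmod q,\qquad |v|\le H,\qquad 2H\le w\le3H .$$

A good $d$ is nonzero, because $0<w<q$. For $1\le|j|\le2L$ we have

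$$(y+jd)^2\equiv r_0+\eta\Delta_j \pmod q,\qquad\text{where }\ \Delta_j=j^2w+\eta jv\in[H,\ 14L^2H].$$

So on both sides of the center, the square moves toward the far end by at least $H$ and at most $14L^2H$. The ends of $I(y+jd)$ differ from those of $I(y)$ by at most

$$\Lambda(2LH_1+2\sqrt q)=H/2+2\Lambda\sqrt q<H .$$

Since $14L^2H+H<20L^2H$, the integer $r_0+\eta\Delta_j$ lies in $I(y+jd)$. Hence $g(y+jd)=g(y)$.

It remains to count the good steps. Let $B=\{d:|d|\le H_1,\ |2yd|\le H\}$. Cover $[0,q)^2$ by at most $4q^2/(H_1H)$ boxes with sides $H_1$ and $H$. Some box contains $(d\bmod q,\ 2yd\bmod q)$ for at least $H_1H/(4q)$ values of $d$. Their differences from any one of them lie in $B$, so $|B|\ge H_1H/(4q)$.

The permitted values of $d^2$ form a set $J$ of at least $H/2$ consecutive residues. By (3), the number of good steps is at least

$$\frac{H_1H^2}{8q^2}-\sqrt q\,(1+\ln q)^3=\frac{q}{2.048\cdot10^6L^7\Lambda^4}-\sqrt q\,(1+\ln q)^3 .$$

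As $L^7\Lambda^4\le q^{11/80}$, this is at least $K$ for large $q$. ■

**Theorem 10** *There is an absolute constant $q_0$ with the following property. For every prime $q\ge q_0$, every quadratic table, and every distribution $\chi$ on integers of absolute value at most $q^{1/80}$, each nonempty class of the table is $\chi$-reachable.*

**Proof:** Let $L=\lfloor q^{1/80}\rfloor$. By Lemmas 8 and 9, condition (a) of Theorem 6 holds once $q^{1/4}\ge6\cdot10^{14}L^{14}\Lambda^4$. This is true for large $q$, because $L^{14}\Lambda^4\le q^{18/80}$. ■

## 5 Representation-Independent Hardness over the Uniform Distribution

### 5.1 From LWE Samples to Noise-Free Examples

The reduction turns each LWE sample into one example. It chooses the label first, and then builds an instance that has this label whatever the error may be.

**Lemma 11** *Let $g$ be a table whose nonempty classes are $\chi$-reachable. Let $D$ be a product distribution, and let $B_0,\dots,B_m$ be disjoint sets of variables, each of variance at least $q^3$. For $s\in\{0,1\}^m$ put $R(s)=B_0\cup\bigcup_{i:s_i=1}B_i$.*

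*There is a randomized map, independent of $s$, that does the following up to statistical distance $(m+1)q\exp(-8q)$.*

1. *It takes an LWE sample with secret $s$ and error distribution $\chi$ to $\langle x,c_{R(s)}(x)\rangle$ with $x\sim D$.*
2. *It takes a uniform pair to $\langle x,\beta\rangle$, where $x\sim D$ and $\beta$ is independently 1 with probability $\mu$.*

*Up to a further distance $2^{-n}$, the map is computed by a randomized circuit of size $n^{O(1)}$, with an absolute constant in the exponent.*

**Proof:** For an instance $x$, let $z_i\in\mathbb Z_q$ be the sum of its bits in $B_i$, and let $z=(z_0,\dots,z_m)$. Then

$$c_{R(s)}(x)=g\Big(z_0+\sum_{i=1}^m s_iz_i\Big).$$

We first check that $z$ is almost uniform under $D$. Let $\omega$ be a $q$th root of unity other than 1. A bit that equals 1 with probability $p$ satisfies

$$|1-p+p\omega|^2\le1-4p(1-p)\sin^2(\pi/q)\le\exp\big(-16p(1-p)/q^2\big).$$

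Therefore $|\mathbf E\,\omega^{z_i}|\le\exp(-8q)$. By Fourier inversion, each value of $z_i$ has probability within $\exp(-8q)$ of $1/q$. In particular, every value is possible.

Let $D'$ be the distribution obtained by drawing $z$ uniformly and then drawing $x$ from $D$ conditioned on $z$. Its distance from $D$ is at most $(m+1)q\exp(-8q)$. We prove both claims exactly, with $D'$ in place of $D$.

On input $(a,b)$, the map proceeds as follows.

1. Draw a label $\beta$ that is 1 with probability $\mu$.
2. Draw $(y,d)$ from the distribution that reaches $g^{-1}(\beta)$.
3. Set $z_0=y+db$, and set $z_i=-da_i$ for $1\le i\le m$.
4. Draw $x$ from $D$ conditioned on $z$, and output $\langle x,\beta\rangle$.

Suppose $b=a\cdot s+e$, and let $t=z_0+\sum_{i\ge1}s_iz_i$. Then $t=y+de$. Given $\beta$, this is uniform on $g^{-1}(\beta)$. So $\beta=g(t)$, and by the choice of $\beta$ the residue $t$ is uniform on $\mathbb Z_q$. Since $d\ne0$, the vector $(z_1,\dots,z_m)$ is uniform for every fixed $\beta,y,d,e$. Hence $(t,z_1,\dots,z_m)$ is uniform, and so is $z$. This proves the first claim.

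If $(a,b)$ is uniform, then $z$ is uniform for every fixed $\beta,y,d$. This proves the second claim.

The circuit stores at most $2q^2$ probabilities for steps 1 and 2. In step 4 it draws the bits one at a time. The conditional probability of a bit depends only on its position and on the residue that the rest of its block must sum to, so at most $nq$ further probabilities are needed. As $m,q\le n$, it suffices to store each of them to $O(n)$ bits. ■

When $\chi$ is rational, the distributions in step 2 can also be computed in polynomial time. They solve a linear program with at most $q^2$ variables.

### 5.2 The Main Theorem

**Theorem 12** *Suppose Assumption 2 holds, and fix $\epsilon>0$. Let $D$ be any product distribution on $\{0,1\}^n$ of total variance at least $n^\epsilon$. Let $g$ be any quadratic table modulo $q=q(k)$, where $k=\lfloor n^{\epsilon/800}\rfloor$. Then $C_g$ is pseudorandom over $D$.*

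*In particular, the class given by the square table is pseudorandom over the uniform distribution.*

**Proof:** Let $m=k^2$, and let $\chi$ be the error distribution of Theorem 3 conditioned on $|e|\le k^3$. The width is at most $3k^2$, so the conditioning changes each sample by statistical distance $\exp(-\Omega(k^2))$. Thus Theorem 3 holds for $\chi$ as well. Since $k^3\le q^{1/80}$, Theorem 10 shows that the nonempty classes of $g$ are $\chi$-reachable.

Each variable has variance at most $1/4$, and $(m+1)(q^3+1)=O(k^{722})$ is less than $n^\epsilon$ for large $n$. So we can greedily choose disjoint blocks $B_0,\dots,B_m$, each of variance between $q^3$ and $q^3+1$. Let the relevant set be $R(s)$ for a uniform $s\in\{0,1\}^m$.

Suppose a polynomial-size circuit has inverse-polynomial advantage in Definition 1 for infinitely many $n$. Feed it examples made by applying the map of Lemma 11 independently to each of our input pairs. The statistical errors, summed over polynomially many examples, are negligible. Since $n$ is polynomial in $k$, we obtain polynomial-size circuits that tell LWE samples with secret $s$ from uniform pairs, with inverse-polynomial advantage for infinitely many $k$. This contradicts Theorem 3. ■

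The period can be read off from the number of relevant variables, so a single basis family is already hard.

**Corollary 13** *Let $F$ be the basis family*

$$f_r(t)=\Big\lfloor \frac{2t^2}{\lfloor r^{1/5}\rfloor}\Big\rfloor \bmod 2 .$$

*Under Assumption 2, $C_F$ is not weakly predictable over the uniform distribution. Hence neither is $C_{sym}$.*

**Proof:** Repeat the last proof for the square table, with $k=\lfloor n^{1/1300}\rfloor$. Let $B_0$ have $q^5$ variables and let each other block have $4q^3$. These blocks fit when $n$ is large, and each has variance at least $q^3$. Since $m\le q$, every $r=|R(s)|$ satisfies $q^5\le r<(q+1)^5$. So $f_r$ is the square table modulo $q$. ■

The algorithm of [BCJ93] for prime period $q$ takes time $n^{O(q)}$. Theorem 12 shows that it cannot be replaced by one that is polynomial in $n$ and $q$, even over the uniform distribution.

Hardness also passes to every class that contains these concepts. With $t=\sum_{i\in R}x_i$, we have

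$$f(t)=f(0)+\sum_{j=1}^{|R|}\big(f(j)-f(j-1)\big)\,\mathbf 1[t\ge j],\qquad \mathbf 1[t\ge j]=\max(t-j+1,0)-\max(t-j,0).$$

So under Assumption 2, depth-two majority circuits and ReLU networks with one hidden layer cannot be predicted from noise-free uniform Boolean examples. Neither can finite automata, since an automaton can keep the position and the count. The statement for networks was obtained in [CGKM22] from LWR with polynomial modulus, and the one for automata in [DV21] from local pseudorandom generators.

The labels of the square table imitate a coin of bias $1/(2q)$. For a weak pseudorandom function in the usual unbiased sense, take the exclusive-or of $\lceil\log n\rceil$ independent copies on disjoint variables. A hybrid argument replaces each copy by a coin, and the exclusive-or of these coins has negligible bias.

### 5.3 Tables with Few Flips

**Corollary 14** *In the setting of Theorem 12, let $g$ be any table modulo $q$ with at most $q^{1/160}$ flips. Then there is a table $g'$ that differs from $g$ on an $O(q^{-1/160})$ fraction of the residues and for which $C_{g'}$ is pseudorandom over $D$.*

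**Proof:** Let $\Lambda=q^{1/80}$ and $h=\lceil q/\Lambda\rceil$, so that $h\ge W$. Let $\tau_*(t)$ be $q$ times the fraction of zeros among $g(t),\dots,g(t+h-1)$, moved to the nearest point of $[q/\Lambda,\ q-q/\Lambda]$. Then $|\tau_*(t+1)-\tau_*(t)|\le q/h\le\Lambda$.

Put $\tau(t)=\tau_*(t_0)$, where $t_0$ is the start of the segment containing $t$. This function satisfies conditions 2 and 3 of Definition 7. It defines a quadratic table $g'$, to which Theorem 12 applies.

For all but $q^{1/160}(h+W)$ residues $t$, the table $g$ is constant on $t_0,\dots,t_0+h-1$, a range that includes $t$. For such $t$ we have $\tau(t)=q/\Lambda$ if $g(t)=1$, and $\tau(t)=q-q/\Lambda$ if $g(t)=0$. So $g'(t)=g(t)$ unless $|t^2|\le q/\Lambda$, which holds for only $O(q/\Lambda)$ residues. ■

The one-bit rounding function of LWR has two flips. After an inverse-polynomial fraction of its values is changed, it is therefore secure against every polynomial number of examples, at one fixed polynomial modulus.

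## 6 Random Tables

A random table has no progression of constant label longer than $O(\log q)$, so it cannot absorb the errors of Assumption 2. In this section we assume instead that LWE remains hard for very small errors. Fix primes $q=q_m$ with $m\le q_m\le m^{O(1)}$.

**Assumption 15 (small-error LWE)** *For every constant $c$ there is a finitely supported distribution $\chi$ on the integers, independent of $m$, with the following property. For all large $m$, no circuit of size $m^c$ has advantage $m^{-c}$ in telling uniform pairs from LWE samples modulo $q_m$ with a uniform secret in $\{0,1\}^m$ and error distribution $\chi$.*

We do not know how to derive this from worst-case lattice problems. It is consistent with the attack of Arora and Ge [AG11], which takes time $m^{\Theta(L)}$ on errors uniform in $\{-L,\dots,L\}$.

**Theorem 16** *Suppose Assumption 15 holds, and fix $0<\rho\le1/2$. For each $m$, take an arbitrary table modulo $q_m$ and complement each entry independently with probability $\rho$. With probability 1, the resulting sequence of tables gives a class that is pseudorandom over the uniform distribution on $n=4(m+1)q_m^3$ variables.*

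The case $\rho=1/2$ is that of a uniformly random table.

**Proof:** Write $g$ for the perturbed table, and fix a radius $\ell$ and a residue $y$. For $d\ne0$, consider the set $\{y+jd:1\le|j|\le\ell\}$. It meets the set for $d'$ only if $jd=j'd'$ for some $j,j'$ in this range, and hence for at most $4\ell^2$ values of $d'$. So we can choose at least $(q-1)/(4\ell^2)$ steps whose sets are pairwise disjoint.

Given $g(y)$, each chosen set has all its labels equal to $g(y)$ with probability at least $\rho^{2\ell}$, and these events are independent. Put $\kappa_\ell=\rho^{2\ell}/(10\ell^2)$. By a Chernoff bound and a union bound over $y$, both classes are $(\ell,\kappa_\ell q)$-rich except with probability $q\exp(-\Omega_{\ell,\rho}(q))$. Since $q\ge m$, the Borel–Cantelli lemma shows that with probability 1, for every $\ell$, this richness holds for all large $m$. Fix a sequence of tables with this property.

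Suppose its class is not pseudorandom for the relevant sets $R(s)$, formed from $m+1$ blocks of $4q^3$ variables. Whenever Lemma 11 applies to an error distribution $\chi$, it turns the distinguisher into an LWE distinguisher of size $m^c$ and advantage $m^{-c}$, for infinitely many $m$. The constant $c$ does not depend on $\chi$.

Take the distribution $\chi$ that Assumption 15 provides for this $c$, and let it be supported in $\{-L,\dots,L\}$. Szemerédi's theorem [Sze75] states that for all $\delta>0$ and $h$, and all large $q$, every subset of $\{0,\dots,q-1\}$ with at least $\delta q$ elements contains an $h$-term arithmetic progression. With $\delta=\kappa_{2L}/(3L)$ and $h=2L+1$, this is condition (b) of Theorem 6. So the nonempty classes are $\chi$-reachable for all large $m$. Lemma 11 applies, contradicting Assumption 15. ■

## 7 Further Research

Theorem 6 gives sufficient conditions for hardness. We would like a full classification of the predictable basis families, to match the representation-dependent classification in [BCJ93].

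Our method does not cover unmodified LWR, since an interval is not rich at its endpoints; see also the barrier of Newton and Richelson [NR23]. Nor does it give an exactly unbiased concept, since its periods are odd. We also do not know whether Theorem 16 follows from Assumption 2, or whether it extends to random basis functions that are not periodic.

## Appendix

**Proof of Lemma 5:**

For a summable function $v$ on $\mathbb Z$, write $\hat v(\theta)=\sum_t v(t)\exp(2\pi i t\theta)$. Then $\hat u_j(\theta)=\overline{\hat\chi(j\theta)}\,\hat u(\theta)$. Define

$$\Psi(\theta)=\sum_{j=1}^{6L}|\hat\chi(j\theta)|^2 .$$

By Dirichlet's theorem, for each $\theta$ there is a $j$ with $1\le j\le6L$ such that $j\theta$ is within $1/(6L)$ of an integer. For this $j$ and every $|e|\le L$, the angle $2\pi ej\theta$ is within $\pi/3$ of a multiple of $2\pi$. So the real part of $\hat\chi(j\theta)$ is at least $1/2$. Hence $\Psi\ge1/4$ everywhere.

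Since $|\hat\chi|\le1$ and $|\hat\chi'|\le2\pi L$, we also have

$$|\Psi'|\le\sum_{j=1}^{6L}4\pi jL\le84\pi L^3 .$$

The smooth periodic function $G=1/\Psi$ therefore satisfies $|G|\le4$ and $|G'|\le1344\pi L^3$. Write $G=\hat\gamma$. By Parseval's identity applied to $G'$, we have $(\sum_t t^2|\gamma(t)|^2)^{1/2}\le672L^3$. By the Cauchy–Schwarz inequality,

$$\|\gamma\|_1\le|\gamma(0)|+\Big(\sum_{t\ne0}t^{-2}\Big)^{1/2}\cdot672L^3\le4+\frac{\pi}{\sqrt3}\cdot672L^3\le1300L^3 .$$

Now

$$\hat u(\theta)=G(\theta)\sum_{j=1}^{6L}\hat\chi(j\theta)\,\hat u_j(\theta).$$

That is, $u=\gamma*\sum_j\chi_j*u_j$, where $\chi_j$ is the law of $je$. Each $\chi_j$ has norm 1, so

$$\|u\|_1\le1300L^3\sum_{j=1}^{6L}\|u_j\|_1\le7800L^4\max_j\|u_j\|_1 .\qquad ■$$

**Proof of estimate (3):**

Let $\omega=\exp(2\pi i/q)$. The indicator of a set $I$ of consecutive residues has the expansion $\mathbf 1_I(z)=\sum_{|\xi|<q/2}\alpha_\xi\,\omega^{\xi z}$. Here $\alpha_0=|I|/q$, and summing a geometric series gives $|\alpha_\xi|\le1/(2|\xi|)$ for $\xi\ne0$. Hence $\sum_\xi|\alpha_\xi|\le1+\ln q$.

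The quantity to be estimated is

$$\sum_{d\in\mathbb Z_q}\mathbf 1_{I_1}(d)\,\mathbf 1_{I_2}(ad)\,\mathbf 1_J(d^2).$$

Expand $\mathbf 1_J$. Its constant term contributes exactly $|B||J|/q$. In the remaining terms, expand the other two indicators as well. The result is a combination of sums $\sum_d\omega^{\zeta d^2+\xi d}$ with $\zeta\ne0$, and the absolute values of the coefficients total at most $(1+\ln q)^3$. Each of these sums is a quadratic Gauss sum, of absolute value $\sqrt q$. ■
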